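# Averaging Committees of Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study on-line prediction with the advice of $n$ experts. Kivinen and Warmuth showed that, for a large class of loss functions, a weighted average of the advice loses at most $c\ln n$ more than the best expert. We replace the best expert by a stronger competitor: the average of a committee of $m$ experts, drawn independently from the distribution that is best in hindsight. For the same loss functions and the same constant $c$, we obtain additional loss $c\ln\binom{n+m-1}{m}$, whatever the number of trials. The case $m=1$ is the earlier bound, and already for $m=2$ the competitor can be better by an amount linear in the number of trials. The known route to such a bound enumerates all committees, whereas our algorithm runs in time polynomial in both $n$ and $m$. Among averaging algorithms the bound is exactly optimal for $m=1$, asymptotically optimal for $m=o(n)$, and always optimal up to an absolute factor. For the square, relative entropy and Hellinger losses we also reach Vovk's optimal constant. A version based on the relative entropy needs only linear time.

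## 1 Introduction

In on-line prediction with expert advice, a learner goes through a sequence of trials. At trial $t$ it sees the predictions $x_t\in[0,1]^n$ of $n\ge2$ experts and makes its own prediction $\widehat y_t$. It then sees an outcome $y_t\in[0,1]$ and pays $L(y_t,\widehat y_t)$. Nothing is assumed about the sequence $S=((x_1,y_1),\dots,(x_\ell,y_\ell))$. One therefore bounds the total loss $\mathrm{Loss}_A(S)$ of an algorithm $A$ relative to that of a competitor chosen in hindsight.

The classical competitor is the best single expert $\mathcal E_i$. Vovk's Aggregating Algorithm (AA) stays within $c_L\ln n$ of it [Vov90], and the constant $c_L$ is optimal [HKW98]. Kivinen and Warmuth [KW99] analyzed the simpler Weighted Average Algorithm (WAA) and proved

$$\mathrm{Loss}_{\rm WAA}(S)\le\min_i\mathrm{Loss}_{\mathcal E_i}(S)+\widetilde c_L\ln n \tag{1}$$

with a constant $\widetilde c_L\ge c_L$. For binary proper losses, averaging after a change of coordinates recovers $c_L$ [KWZ15]. Thus the second term of (1) leaves little room for improvement, and we turn to the first.

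Averages of experts are often much better than any one expert. For a probability vector $u$, let $\mathrm{Loss}_u(S)=\sum_tL(y_t,u\cdot x_t)$. Bounds relative to $\mathrm{Loss}_u$ are known, but they grow with $\ell$. Examples are $O(n\ln\ell)$ [Cov91, HAK07], $O(\sqrt{\ell\ln n})$ for bounded gradients [KW97], and $O(\sqrt{n\ell\ln n})$ in linear time for the log loss [OLL17]. We want the benefit of averaging together with an additional loss that, as in (1), does not depend on $\ell$.

Draw a *committee* $I_1,\dots,I_m$ of experts independently from $u$, and define

$$\mathrm{Loss}^{(m)}_u(S)=\sum_{t=1}^{\ell}\mathrm E\,L\Bigl(y_t,\frac{x_{t,I_1}+\dots+x_{t,I_m}}m\Bigr).$$

For $m=1$ this is the average loss used in [KW99], and its minimum over $u$ is the loss of the best expert. As $m$ grows, it decreases to $\mathrm{Loss}_u(S)$. Our main result is a *Committee Averaging Algorithm* (CAA) that predicts with a weighted average and, under the hypotheses of (1), satisfies

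$$\mathrm{Loss}_{\rm CAA}(S)\le\min_u\mathrm{Loss}^{(m)}_u(S)+\widetilde c_L\ln\binom{n+m-1}{m}. \tag{2}$$

For the usual loss functions, a change in the prediction rule replaces $\widetilde c_L$ by $c_L$.

As an example, take the square loss, two experts that always predict 0 and 1, and outcomes that always equal $2/5$. Both AA and WAA converge to the first expert and lose $0.16$ per trial in the limit. With $u=(3/5,2/5)$, bound (2) gives $0.24/m$ per trial.

An inequality of the form (2) can be obtained by brute force, by running WAA on all $\binom{n+m-1}{m}$ committees. That method even competes with the best fixed committee. Gerchinovitz and Yu [GY14] use it for the square loss, together with Maurey's sampling argument, and point out that it is inefficient. Our contribution is to attain (2) in time polynomial in $n$ and $m$, and to prove matching lower bounds. The lower bounds also show that the term $\widetilde c_L\ln n$ in (1) cannot be reduced at all, for any $n$, if the weights are fixed before the advice is seen. With $m\ln n$ in place of the logarithm in (2), we need only $O(n)$ time per trial, for every $m$.

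The closest efficient results that we know concern bounded gradients. For the square loss, $\mathrm{Loss}^{(m)}_u$ is the criterion of $Q$-aggregation [DRZ12], and second-order bounds [KvE15, Win17] applied to the gradients give additional loss $O(m\ln n)$. They give neither the optimal constant nor the binomial term, and they do not cover the relative entropy or Hellinger loss. For the log loss, the committee loss has the form of the multi-sample objective of [BGS16].

Two convexity properties make the algorithm work. First, after $L$ is replaced by a suitable minorant, the committee loss is convex in $u$. Convexity of the expected value of a random rounding has been used in a similar spirit for auctions [DRY11]. Second, the resulting potential is log-concave as a function of the *initial weights*. We can therefore average over all initial weights, in the way Cover [Cov91] averages over portfolios, and compute the average by sampling as Kalai and Vempala do [KV02].

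Sect. 2 describes the algorithm and Sect. 3 states the bounds. The upper bounds are proved in Sect. 4. Sect. 5 gives the linear-time version and removes the need to choose $m$. Sect. 6 treats vector predictions. The lower bounds and the running time are established in the appendices.

## 2 The Setting and the Algorithm

Let $\Delta$ be the set of probability vectors in $\mathbf R^n$, and let $dp$ denote the uniform probability measure on it. The relative entropy is $d(u,p)=\sum_iu_i\ln(u_i/p_i)$. An *averaging algorithm* predicts $\widehat y_t=v_t\cdot x_t$, where $v_t\in\Delta$ depends only on earlier trials.

Fix an integer $m\ge1$. We write $\mathrm E_u$ for expectation over a committee drawn from $u$. For $a\in\mathbf R^n$ we put $\bar a=(a_{I_1}+\dots+a_{I_m})/m$. Given a parameter $c>0$, we also write

$$L_y(x)=L(y,x),\qquad f_y(x)=\exp(-L_y(x)/c).$$

The algorithm is shown in Figure 1. Each vector $p$ of initial weights proposes weights $u_t(p)$, and the proposals are averaged according to their past success.

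---

**For** $t=1,2,\dots$:

1. For $p$ in the interior of $\Delta$, let $u_t(p)$ attain
$$F_t(p)=\min_{u\in\Delta}\Bigl\{\sum_{j<t}h_j(u)+m\,d(u,p)\Bigr\}.$$
2. Put
$$W_t=\int e^{-F_t(p)}\,dp,\qquad v_t=\frac1{W_t}\int u_t(p)\,e^{-F_t(p)}\,dp.$$
3. Read $x_t$, predict $\widehat y_t=v_t\cdot x_t$, and read $y_t$.
4. Define
$$a_{t,i}=f_{y_t}(\widehat y_t)+f_{y_t}'(\widehat y_t)(x_{t,i}-\widehat y_t),\qquad h_t(u)=-\mathrm E_u\ln\bar a_t.$$

**Fig. 1.** The Committee Averaging Algorithm (CAA)

---

We shall see that all entries of $v_t$ are positive. Hence $\widehat y_t\in\{0,1\}$ only when the experts all agree, and the second term of $a_{t,i}$ is then read as zero.

We assume that the experts' losses are finite. An expert with infinite loss makes $\mathrm{Loss}^{(m)}_u$ infinite whenever $u_i>0$, so one can impose $u_i=0$ from then on.

## 3 Loss Bounds for Committees

We use the loss functions of [KW99]. Each $L_y$ is nonnegative and continuous, possibly infinite at the end points. It decreases on $[0,y]$, increases on $[y,1]$, and has $L_y''>0$ on $(0,1)$. Convexity makes $\mathrm{Loss}^{(m)}_u$ nonincreasing in $m$, since an average of $m+1$ numbers is the mean of its leave-one-out averages.

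We need three constants, with the following known properties [Vov90, HKW98, KW99]. The first is

$$\widetilde c_L=\sup_{y,z}\frac{L_y'(z)^2}{L_y''(z)},$$

which we assume finite. All the functions $f_y$ are concave exactly when $c\ge\widetilde c_L$.

The second is Vovk's constant $c_L\le\widetilde c_L$. If $c\ge c_L$, then for every random variable $X$ with finitely many values in $[0,1]$ there is a prediction $\widehat y$ such that

$$f_y(\widehat y)\ge\mathrm E f_y(X)\qquad\text{for all }y. \tag{3}$$

This is the prediction rule of AA.

The third is the corresponding constant for binary outcomes,

$$c_{L,\rm bin}=\sup_{0<z<1}R(z),\qquad R=\frac{L_0'(L_1')^2-L_1'(L_0')^2}{L_0'L_1''-L_1'L_0''}.$$

For $c\ge c_{L,\rm bin}$, the curve $z\mapsto(f_0(z),f_1(z))$ is the graph of a concave function.

**Table 1.** The constants of [KW99] and the second derivatives of three loss functions

| loss | $c_L=c_{L,\rm bin}$ | $\widetilde c_L$ | $L_y''(x)$ |
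|---|---|---|---|
| relative entropy | $1$ | $1$ | $yx^{-2}+(1-y)(1-x)^{-2}$ |
| square | $1/2$ | $2$ | $2$ |
| Hellinger | $2^{-1/2}$ | $1$ | $\frac14\bigl(\sqrt y\,x^{-3/2}+\sqrt{1-y}\,(1-x)^{-3/2}\bigr)$ |

The result we improve reads as follows.

**Theorem 1 ([KW99]).** *Let $c\ge\widetilde c_L$, and let WAA start from a probability vector $w$. For all $S$ and $i$,*
$$\mathrm{Loss}_{\rm WAA}(S)\le\mathrm{Loss}_{\mathcal E_i}(S)+c\ln(1/w_i).$$
*In particular, uniform initial weights give additional loss at most $c\ln n$.*

Our main theorem has the same hypothesis.

**Theorem 2.** *Let $c\ge\widetilde c_L$ and $m\ge1$. For every sequence $S$,*

$$\mathrm{Loss}_{\rm CAA}(S)\le\min_{u\in\Delta}\mathrm{Loss}^{(m)}_u(S)+c\ln\binom{n+m-1}{m}. \tag{4}$$

*For each $0<\delta<1$ there is a randomized implementation whose time at trial $t$ is polynomial in $n,m,t,1/\delta$. With probability at least $1-\delta$, it satisfies (4) with $c\delta$ added to the right-hand side.*

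Running times count real arithmetic operations and evaluations of $\exp$, $\ln$, $L$ and $L'$.

To obtain Vovk's constant we need one more property. Call a function $\varphi$ on an open interval *exponentially generated* if

$$\varphi''(x)=\int_{\mathbf R}e^{\lambda x}\,d\mu(\lambda)$$

for some nonnegative measure $\mu$. For $s,x>0$ we have $\Gamma(s)x^{-s}=\int_0^\infty\lambda^{s-1}e^{-\lambda x}d\lambda$. Hence $-\ln x$ is exponentially generated, and so is every $L_y$ in Table 1.

**Theorem 3.** *Suppose $L$ is bounded and every $L_y$ is exponentially generated. For $c\ge c_L$, a variant of CAA that calls the prediction rule (3) once per trial has all the guarantees of Theorem 2.*

This covers the square and Hellinger losses. For the relative entropy loss, Theorem 2 already has the constant $c_L$.

**Theorem 4.** *There are numbers $B(n,m)$, independent of $L$, with the following property. If an algorithm satisfies*
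$$\mathrm{Loss}_A(S)\le\min_u\mathrm{Loss}^{(m)}_u(S)+\rho$$
*for all $S$, then $\rho\ge c_{L,\rm bin}B(n,m)$. If it is an averaging algorithm, then $\rho\ge\widetilde c_LB(n,m)$. Moreover:*

*(a) $B(n,1)\ge\ln n$ for every $n$;*

*(b) $B(n,m)\ge(1-o(1))\ln\binom{n+m-1}m$ as $n/m\to\infty$;*

*(c) $B(n,m)\ge b\ln\binom{n+m-1}m$ for all $n,m$, with an absolute constant $b>0$.*

The theorem also applies to the expected loss of a randomized algorithm, since replacing a prediction by its mean does not increase that loss. When $m$ is comparable to $n$ or larger, our upper and lower bounds still differ by a constant factor.

## 4 The Upper Bound Proof

We begin with the two properties of committees on which the upper bounds rest. Part (a) is used here and part (b) in Sect. 5.

**Lemma 1.** *Let $\varphi$ be exponentially generated on an interval containing $w,a_1,\dots,a_n$, and put $G(u)=\mathrm E_u\varphi(\bar a)$. Then*

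*(a) $G$ is convex on $\Delta$;*

*(b) for all $u\in\Delta$,*
$$G(u)\ge\varphi(w)+m\sum_iu_i\Bigl(\varphi\bigl(w+\tfrac{a_i-w}m\bigr)-\varphi(w)\Bigr).$$

*The points may also be end points at which $\varphi$ has a finite limit.*

*Proof.* First let $\varphi(x)=e^{\lambda(x-w)}$. By independence $G(u)=\psi(u)^m$, where

$$\psi(u)=\sum_iu_ie^{\lambda(a_i-w)/m}$$

is positive and linear. This gives (a), and (b) is Bernoulli's inequality $\psi^m\ge1+m(\psi-1)$.

For affine $\varphi$, the function $G$ is affine and (b) is an equality. Both claims are preserved by nonnegative mixtures and pointwise limits. By Taylor's formula, a general $\varphi$ is an affine function plus

$$\int e^{\lambda w}\,\frac{e^{\lambda(x-w)}-1-\lambda(x-w)}{\lambda^2}\,d\mu(\lambda),$$

where the integrand at $\lambda=0$ is defined by its limit. This proves both claims. End points follow by continuity. □

The next lemma measures how many initial weight vectors are close to a given $u$.

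**Lemma 2.** *For every $u\in\Delta$,*
$$\int e^{-m\,d(u,p)}dp\ge\binom{n+m-1}m^{-1}.$$

*Proof.* Put $k_i=mu_i$ and $\chi(k)=\ln\Gamma(k+1)-k\ln k$, with $\chi(0)=0$. The Dirichlet integral gives

$$\int\prod_i\Bigl(\frac{p_i}{u_i}\Bigr)^{k_i}dp=\frac{(n-1)!\,m!}{(n+m-1)!}\exp\Bigl(\sum_i\chi(k_i)-\chi(m)\Bigr).$$

Now $\chi''(k)=\sum_{j\ge1}(k+j)^{-2}-1/k<0$. A concave function that vanishes at zero is subadditive, so $\sum_i\chi(k_i)\ge\chi(m)$. □

*Proof of the bound in Theorem 2.* As in [Vov90, KW99], we show that the loss at each trial is at most the decrease of a potential. Our potential is $c\ln W_t$.

The number $a_{t,i}$ is the value at $x_{t,i}$ of the tangent to the concave function $f_{y_t}$ at $\widehat y_t$. Hence $\bar a_t\ge f_{y_t}(\bar x_t)>0$ for every committee, and

$$v_t\cdot a_t=f_{y_t}(\widehat y_t),\qquad h_t(u)\le\mathrm E_uL(y_t,\bar x_t)/c. \tag{5}$$

By Lemma 1(a) with $\varphi=-\ln$, the polynomial $h_t$ is convex on $\Delta$.

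Fix $p$. The objective in step 1 is strictly convex, and its entropy term has infinite slope at the boundary. Its minimizer $u_t(p)$ is therefore unique and interior. At this point the derivative of the objective along $\Delta$ vanishes. The function $\sum_{j<t}h_j$ lies above its tangent there, and $d(u,p)$ exceeds its tangent by exactly $d(u,u_t(p))$. This gives the standard three-point inequality

$$\sum_{j<t}h_j(u)+m\,d(u,p)\ge F_t(p)+m\,d(u,u_t(p)). \tag{6}$$

The relative entropy between the laws of committees drawn from $u$ and from $q$ is $m\,d(u,q)$. For any function $\xi$ of the committee, Jensen's inequality thus gives

$$\mathrm E_u\xi+m\,d(u,q)\ge-\ln\mathrm E_qe^{-\xi}. \tag{7}$$

Add $h_t(u)$ to (6), apply (7) with $\xi=-\ln\bar a_t$ and $q=u_t(p)$, and minimize over $u$. Since $\mathrm E_q\bar a_t=q\cdot a_t$, we obtain

$$e^{-F_{t+1}(p)}\le e^{-F_t(p)}\;u_t(p)\cdot a_t.$$

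Integrating over $p$ and using (5) yields $W_{t+1}\le W_tf_{y_t}(\widehat y_t)$, that is,

$$L(y_t,\widehat y_t)\le c\ln W_t-c\ln W_{t+1}. \tag{8}$$

We have $F_1=0$, so $W_1=1$. For any $u$, (5) and Lemma 2 give

$$W_{\ell+1}\ge e^{-\mathrm{Loss}^{(m)}_u(S)/c}\int e^{-m\,d(u,p)}dp\ge e^{-\mathrm{Loss}^{(m)}_u(S)/c}\binom{n+m-1}m^{-1}.$$

Summing (8) over the trials proves (4). □

*Proof of the bound in Theorem 3.* In step 4, use $h_t(u)=\mathrm E_uL(y_t,\bar x_t)/c$ instead. This function is convex by Lemma 1(a).

Let $X$ be the value of $\bar x_t$ when $p$ is drawn with density $e^{-F_t}/W_t$ and the committee is then drawn from $u_t(p)$. Predict by applying (3) to $X$. Now (6), and (7) with $\xi=L(y_t,\bar x_t)/c$, give

$$W_{t+1}/W_t\le\mathrm Ef_{y_t}(X)\le f_{y_t}(\widehat y_t).$$

So (8) holds, and the rest of the proof is unchanged. □

The reason these algorithms are efficient is that $d(u,p)$ is *jointly* convex. Minimizing a jointly convex function over $u$ leaves a convex function of $p$. Thus $F_t$ is convex, and the density $e^{-F_t}/W_t$ is log-concave. Appendix B gives the details.

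## 5 Linear-Time Bounds Based on the Relative Entropy

The polynomial in Theorem 2 has high degree. If we keep a single vector $v_1$ of positive initial weights, an explicit update suffices. Let $A_m$ predict $\widehat y_t=v_t\cdot x_t$ and set

$$v_{t+1,i}=v_{t,i}\Bigl(1-\frac1m+\frac{a_{t,i}}{m\,v_t\cdot a_t}\Bigr)=v_{t,i}\Bigl(1-\frac{L_{y_t}'(\widehat y_t)(x_{t,i}-\widehat y_t)}{cm}\Bigr), \tag{9}$$

with $a_t$ as in Figure 1. The new weights are positive and sum to one.

The update itself is known. It is the approximated exponentiated gradient update of [KW97], or Prod [CBMS07] applied to gradients. For the log loss it is Soft-Bayes, whose additional loss over a single expert is at most $m\ln n$ [OLL17]. We show that the same additional loss holds against committees.

**Theorem 5.** *Let $c\ge\widetilde c_L$. Algorithm $A_m$ takes $O(n)$ time per trial, and for all $S$ and $u\in\Delta$,*

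$$\mathrm{Loss}_{A_m}(S)\le\mathrm{Loss}^{(m)}_u(S)+cm\,d(u,v_1). \tag{10}$$

*Under the hypotheses of Theorem 3, a variant that solves one scalar fixed point problem per trial satisfies (10) for all $c\ge c_L$.*

For $m=1$ this is the relative entropy bound of [KW99].

*Proof.* Apply Lemma 1(b) with $\varphi=-\ln$, $a=a_t$ and $w=v_t\cdot a_t$. Together with (5) and (9), it gives

$$\mathrm E_uL(y_t,\bar x_t)\ge L(y_t,\widehat y_t)-cm\sum_iu_i\ln\frac{v_{t+1,i}}{v_{t,i}}. \tag{11}$$

The sum equals $d(u,v_t)-d(u,v_{t+1})$. Summing over $t$ proves (10).

For the variant we pull the advice towards the algorithm's own prediction, as in the interpretation of Soft-Bayes in [OLL17]. Put $z_i(w)=w+(x_{t,i}-w)/m$. Let $K(w)$ be the set of predictions that satisfy (3) when $X=z_i(w)$ with probability $v_{t,i}$. This set is nonempty. It is an interval because each $f_y$ is unimodal, and its graph is closed by continuity. Kakutani's theorem therefore gives a prediction $\widehat y_t\in K(\widehat y_t)$.

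Take $v_{t+1,i}$ proportional to $v_{t,i}f_{y_t}(z_i(\widehat y_t))$. By (3), the normalizing factor is at most $f_{y_t}(\widehat y_t)$, so

$$c\ln\frac{v_{t+1,i}}{v_{t,i}}\ge L(y_t,\widehat y_t)-L(y_t,z_i(\widehat y_t)).$$

Lemma 1(b) with $\varphi=L_{y_t}$, $a=x_t$ and $w=\widehat y_t$ now gives (11) again. □

The best committee size depends on the sequence. One algorithm can serve all sizes while giving up arbitrarily little in (1).

**Corollary 1.** *Let $c\ge\widetilde c_L$ and $0<\varepsilon<1$, and let $v_1$ be uniform. There is an averaging algorithm $A$, given neither $m$ nor $\ell$, with total time $O(n\ell\ln(n\ell))$, such that for all $S$, $u$ and $m\ge2$,*

$$\mathrm{Loss}_A(S)\le\mathrm{Loss}^{(1)}_u(S)+c\,d(u,v_1)+c\ln\frac1{1-\varepsilon}$$

*and, with $j=\lceil\log_2m\rceil$,*

$$\mathrm{Loss}_A(S)\le\mathrm{Loss}^{(m)}_u(S)+2cm\,d(u,v_1)+c\ln\frac{2j(j+1)}\varepsilon.$$

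*Proof.* Let $A_m'$ use uniform weights while $nt^2\le m$. Afterwards it follows $A_m$, simulated from the first trial.

By (9), no weight of $A_m$ grows by more than $1/m$ in one trial. Hence $v_t\le\theta_tv_1$ coordinatewise, where $\theta_t=1+n(t-1)/m$. As $f_y$ is concave and nonnegative, it follows that $f_y(v_1\cdot x_t)\ge f_y(v_t\cdot x_t)/\theta_t$. The delay thus costs at most

$$c\sum_{t\le\sqrt{m/n}}\ln\theta_t\le c/2<c\ln2.$$

For $m=1$ there is no delay.

Combine the algorithms $A'_{2^j}$ by WAA, with initial weight $1-\varepsilon$ for $j=0$ and $\varepsilon/(j(j+1))$ for $j\ge1$. Theorem 1 holds for countably many experts, with the same proof. The bounds follow from (10) on rounding $m$ up to a power of two. At trial $t$, all but $O(\ln(nt))$ of the algorithms still use uniform weights and can be handled as one expert. □

## 6 Multi-dimensional Predictions

Now let the predictions lie in a convex subset of $\mathbf R^k$, and let $X_t$ be the matrix whose columns are the experts' predictions. Assume only that every $f_y$ is concave.

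The concave function $u\mapsto f_{y_t}(X_tu)$ has a supporting affine function at the interior point $v_t$. Write it as $u\mapsto u\cdot a_t$ on $\Delta$. Evaluating it at the empirical distribution of a committee gives $\bar a_t\ge f_{y_t}(\bar x_t)$, so (5) holds. Therefore Theorem 2, the first part of Theorem 5 and Corollary 1 carry over, given a routine that computes $a_t$. Differentiability is not needed.

For the square loss on a ball of radius $r$ one may take $c=8r^2$ [KW99]. Let

$$V_u=\sum_t\sum_iu_i\|x_{t,i}-X_tu\|^2$$

be the total disagreement among the experts under $u$. Then $\mathrm{Loss}^{(m)}_u=\mathrm{Loss}_u+V_u/m$, and Theorem 2 reads

$$\mathrm{Loss}_{\rm CAA}(S)\le\min_u\Bigl(\mathrm{Loss}_u(S)+\frac{V_u}m\Bigr)+8r^2\ln\binom{n+m-1}m.$$

The bound of [KW99] is the case $m=1$, in which the disagreement is charged in full.

For the relative entropy loss on the probability simplex one may take $c=1$ [KW99]. The additional loss over the committee loss is then at most $\ln\binom{n+m-1}m$, or $m\ln n$ with the linear-time update. Neither bound depends on $k$, on $\ell$, or on how small the experts' probabilities are.

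## A Proof of the Lower Bounds

We use Shtarkov's normalization argument [Sht87] on sequences where the experts nearly agree. It leads to a Gaussian integral of the kind studied in [Mou23]. For a standard Gaussian vector $Z\in\mathbf R^n$ and $\gamma>0$, put

$$Q_\gamma=\max_{u\in\Delta}\Bigl\{\sqrt\gamma\,u\cdot Z-\frac\gamma2\|u\|^2-\frac\gamma{2m}(1-\|u\|^2)\Bigr\},\qquad B(n,m)=\sup_\gamma\ln\mathrm Ee^{Q_\gamma}.$$

**The random sequence.** Fix $z\in(0,1)$ and a distribution $P$ on at most two outcomes. Let $G=\mathrm E_PL_y'(z)^2$, $H=\mathrm E_PL_y''(z)$ and $r=G/H$. Draw the outcomes independently from $P$, and let

$$x_{t,i}=z+\eta\sigma_{t,i},\qquad\eta=\frac{\sqrt{\gamma G/\ell}}H,$$

where the $\sigma_{t,i}$ are independent uniform signs. For large $\ell$ the advice lies in $(0,1)$.

We choose $P$ and $c$ so that, given the past,

$$\mathrm E\bigl[f_{y_t}(\widehat y_t)/f_{y_t}(z)\bigr]\le1. \tag{12}$$

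For an averaging algorithm, take $c=\widetilde c_L$ and let $P$ be a point mass. The prediction has conditional mean $z$, so (12) is Jensen's inequality.

For a general algorithm, take $c=c_{L,\rm bin}$ and let $P$ be the distribution on $\{0,1\}$ with $\mathrm E_PL_y'(z)=0$. Then $r=R(z)$. The inequality $\mathrm E_P[f_y(w)/f_y(z)]\le1$ holds for every $w$, because it says that the concave curve $(f_0,f_1)$ lies below its tangent at $z$. This gives (12).

In both cases $z$ and $P$ can be chosen to make $r$ arbitrarily close to $c$.

**Passing to the limit.** Put $D=\sum_tL(y_t,z)-\min_u\mathrm{Loss}^{(m)}_u(S)$. Iterating (12) and using the guarantee of the algorithm gives $\mathrm Ee^{D/c}\le e^{\rho/c}$. Since $\ell\eta^2$ is constant, Taylor's formula at $z$ shows that

$$D=\max_u\Bigl\{-\eta\sum_tL_{y_t}'(z)\,u\cdot\sigma_t-\frac{\eta^2}2\sum_tL_{y_t}''(z)\Bigl(\bigl(1-\tfrac1m\bigr)(u\cdot\sigma_t)^2+\tfrac1m\Bigr)\Bigr\}+o(1)$$

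as $\ell\to\infty$. By the central limit theorem, $-\eta\sum_tL_{y_t}'(z)\sigma_t$ tends in law to $r\sqrt\gamma Z$. By the law of large numbers, $\eta^2\sum_tL_{y_t}''(z)\sigma_t\sigma_t^{\rm T}$ tends to $r\gamma$ times the identity matrix. Hence $D$ tends in law to $rQ_\gamma$.

Fatou's lemma gives $\mathrm Ee^{(r/c)Q_\gamma}\le e^{\rho/c}$. Letting $r\to c$ and applying the lemma again, we conclude that $\rho\ge cB(n,m)$.

**Three estimates.** With $\phi$ denoting the standard Gaussian density,

$$\mathrm Ee^{Q_\gamma}=\int_{\mathbf R^n}\max_u\;e^{-\gamma(1-\|u\|^2)/(2m)}\,\phi(\zeta-\sqrt\gamma u)\,d\zeta. \tag{13}$$

First, restrict $u$ to the $n$ vertices. As $\gamma\to\infty$ the $n$ densities separate, and the restricted integral tends to $n$. This proves (a).

Second, take $k\le n/2$ disjoint groups of $N=\lfloor n/k\rfloor$ coordinates. Let $u$ put weight $1/k$ on the largest coordinate of $Z$ in each group. Write $g_N$ for the expected maximum of $N$ independent standard Gaussians, so that $g_N>0$ for $N\ge2$ and $g_N^2\sim2\ln N$. Jensen's inequality gives

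$$B(n,m)\ge\sup_\gamma\Bigl\{\sqrt\gamma\,g_N-\frac\gamma2\Bigl(\frac1k+\frac1m\Bigr)\Bigr\}=\frac{g_N^2}2\cdot\frac{km}{k+m}. \tag{14}$$

When $n/m\to\infty$, the choice $k=\lceil m\ln(n/m)\rceil$ makes this $(1-o(1))m\ln(n/m)$. Since

$$\ln\binom{n+m-1}m\le m\ln\bigl(e(1+n/m)\bigr),$$

part (b) follows. The choice $k=m$ proves (c) for $m\le n/2$.

Third, let $m>n/2$. Then (14) with $k=\lfloor n/2\rfloor$ gives $B(n,m)=\Omega(n)$. We may also restrict (13) to those $\zeta$ whose projection onto the affine hull of $\sqrt\gamma\Delta$ lies in $\sqrt\gamma\Delta$. As $\Delta$ has volume $\sqrt n/(n-1)!$, this gives

$$\mathrm Ee^{Q_\gamma}\ge e^{-\gamma/(2m)}\Bigl(\frac\gamma{2\pi}\Bigr)^{(n-1)/2}\frac{\sqrt n}{(n-1)!}.$$

Taking $\gamma=m(n-1)$ and using $(n-1)!\le(n-1)^{n-1}$, we get

$$B(n,m)\ge\frac{n-1}2\ln\frac m{2\pi e(n-1)}.$$

These two lower bounds on $B(n,m)$ together prove (c), because

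$$\ln\binom{n+m-1}m\le(n-1)\ln\Bigl(e\Bigl(1+\frac m{n-1}\Bigr)\Bigr).\qquad\square$$

## B Computing the Weights

We complete the proofs of Theorems 2 and 3 with two standard tools.

- Given bounded unbiased estimates of its gradient, a convex function on a simplex can be minimized within $\epsilon$, with high probability, by stochastic gradient descent. The time is polynomial in the dimension, the bound and $1/\epsilon$ [NJLS09].
- If $F$ is convex and $M$-Lipschitz on a simplex, a Metropolis walk samples from the density proportional to $e^{-F}$ within total variation $\epsilon$. The number of steps is polynomial in the dimension, $M$ and $1/\epsilon$ ([AK91]; see [KV02] for its use on the simplex).

At trial $t$, put $\alpha=\delta/(4nt^2)$.

**Approximate weights suffice.** Suppose $v'\in\Delta$ is within $\alpha$ of $v_t$ in each coordinate. Predict with

$$\widetilde v=\frac{v'+\alpha\mathbf 1}{1+n\alpha},$$

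and take the tangent values $a_t$ at this prediction. Put $f=\widetilde v\cdot a_t=f_{y_t}(\widehat y_t)$, and define $h_t$ from $a'=a_t+\alpha f\mathbf 1$ in place of $a_t$.

The inequality in (5) still holds, since $a'\ge a_t$. From $v_t\le(1+n\alpha)\widetilde v$ we get

$$W_{t+1}/W_t\le v_t\cdot a'\le(1+(n+1)\alpha)f.$$

So (8) acquires an extra term of at most $c(n+1)\alpha$. These terms sum to at most $c\delta$.

We also have $\alpha\le a_i'/f\le2/\alpha$. Up to an additive constant, which does not affect the weights, $h_t$ is thus the expectation of a function of the committee bounded by $\ln(2/\alpha)$. Its values can be estimated by drawing committees. So can its gradient, whose $i$th entry is $m$ times the conditional expectation given $I_1=i$.

**The boundary can be ignored.** Let $\beta=\alpha/(4n(n+m))$, and let $\Delta_\beta$ be the set of $p\in\Delta$ with all $p_i\ge\beta$. The map $p\mapsto(1-n\beta)p+\beta\mathbf 1$ sends $\Delta$ onto $\Delta_\beta$. It has Jacobian $(1-n\beta)^{n-1}$ and increases $F_t$ by at most $-m\ln(1-n\beta)$. Under the density $e^{-F_t}/W_t$, the set $\Delta_\beta$ therefore has probability at least

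$$(1-n\beta)^{n+m-1}\ge1-\alpha/4.$$

On $\Delta_\beta$ the convex function $F_t$ is $(m/\beta)$-Lipschitz in the 1-norm.

**Evaluation and sampling.** For $p\in\Delta_\beta$, the objective in step 1 is convex with polynomially bounded range. Restricting $u$ to $\Delta_{\beta'}$ changes its minimum by at most $n\beta'$ times that range, and makes its gradient polynomially bounded. The first tool therefore finds $F_t(p)$ and a near-minimizer to any inverse polynomial accuracy. By (6) and Pinsker's inequality, an $\epsilon$-minimizer is within $\sqrt{2\epsilon/m}$ of $u_t(p)$ in the 1-norm.

We draw $p$ from $\Delta_\beta$ with the second tool. The walk uses $F_t$ only in its acceptance probabilities. If it takes $s$ steps, evaluation errors of size $\epsilon/s$ change its law by $O(\epsilon)$.

Choose all accuracies so that the total bias in each coordinate of $u_t(p)$ is at most $\alpha/2$. By Hoeffding's inequality, the mean of $O(\alpha^{-2}\ln(nt/\delta))$ independent draws is a suitable $v'$, except with probability $\delta/(2t^2)$. A union bound over $t$ completes the proof of Theorem 2.

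For Theorem 3, let $L\le M$. Each $h_t$ is then the expectation of a function bounded by $M/c$, so the same procedure draws approximate samples of $X$. By the Dvoretzky–Kiefer–Wolfowitz inequality, polynomially many samples estimate its distribution function uniformly within $\alpha e^{-M/c}$, again except with probability $\delta/(2t^2)$. Each $f_y$ is unimodal with values in $[e^{-M/c},1]$. Hence $\mathrm Ef_y(X)$ is at most $1+2\alpha$ times its sample mean, for all $y$ at once. Applying (3) to the sample adds at most $2c\alpha$ to (8), and these terms sum to at most $c\delta$. □
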